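\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}
\newcommand{\avgi}{\frac1n\sum_{i=1}^n}

\title{The Limit of Linear Speedup in Federated Learning\\ with Low-Dimensional Personal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial model personalization, $n$ clients train a large shared variable together with one small personal variable each. Known guarantees divide the variance of the shared gradient by $n$, but not that of the personal gradient, so their order does not improve with more clients. We determine how much collaboration can help when the personal variables have fixed dimension. Suppose that each personal problem is strongly convex and that its gradient is smooth of real order $p\ge1$. Then the optimal number of stochastic gradients per client for reaching an $\eps$-stationary point is
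\[
\widetilde\Theta\Big(\frac1{n\eps^4}+\eps^{-\max\{2,\,(1+1/p)^2\}}\Big).
\]
Under the usual Lipschitz-gradient assumption, a single personal scalar therefore reduces the speedup to a polylogarithmic factor. With Lipschitz Hessians, linear speedup holds until the cost reaches $\eps^{-9/4}$. It continues to the noiseless cost $\eps^{-2}$ if and only if $p\ge1+\sqrt2$. The upper bound is attained by a first-order method that needs no bound on data heterogeneity. The lower bound holds for all randomized algorithms with unlimited communication.
\end{abstract}

\noindent\textbf{Key words.} federated learning, personalization, non-convex stochastic optimization, lower bounds

\noindent\textbf{MSC codes.} 68Q25, 90C15, 90C26

\section{Introduction}

Federated learning \cite{mcmahan} lets many clients train a model without pooling their data. Its basic computational benefit is \emph{linear speedup}: with $n$ clients, each needs $n$ times fewer stochastic gradients than it would need alone. When one model does not suit every client, a common remedy is partial model personalization \cite{collins,pillutla,chen}:
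\begin{equation}\label{prob}
\min_{u,\vv}\ f(u,\vv):=\avgi f_i(u,v_i).
\end{equation}
Here $u\in\RR^{d_u}$ is shared, and $v_i\in\RR^{d_v}$ belongs to client $i$. Typically $u$ is a large representation, while $v_i$ is a small head or just an intercept. This paper studies that regime: $d_v$ is fixed and $d_u$ is arbitrary.

Chen, Cao, Yuan, and Wen \cite{chen} introduced FedAvg-P and Scaffold-P for problem \eqref{prob}. With full participation, these methods reach an $\eps$-stationary point after
\begin{equation}\label{known}
O\Big(\frac{L\Delta}{\eps^2}+\frac{L\Delta}{\eps^4}\Big(\frac{\sigma_u^2}{n}+\sigma_v^2\Big)\Big)
\end{equation}
stochastic gradients per client. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma_u^2,\sigma_v^2$ are the variances of the two partial gradients. As observed in \cite{chen}, this gives linear speedup when $\sigma_v$ is small enough, and the experiment there on the number of clients switches the personal noise off. For any fixed $\sigma_v>0$, the bound is of order $\eps^{-4}$ regardless of $n$.

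It is not evident that this loss is real. For fixed $u$, a strongly convex personal problem can be solved with about $\eps^{-2}$ samples, far fewer than $\eps^{-4}$. The difficulty is that an error in $v_i$ biases the shared gradient, and averaging over clients does not remove bias. We determine how much of this bias an algorithm can remove while $u$ is moving.

\subsection{Contributions}
We measure the regularity of $\nabla_vf_i$ by a real order $p\ge1$, where $p=1$ is the Lipschitz condition of \cite{chen}. Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We propose FedDebias-P. For every $p>1$ it uses $O(L\Delta\sigma_u^2/(n\eps^4))+\widetilde O(\eps^{-\max\{2,(1+1/p)^2\}})$ stochastic gradients per client (Theorem~\ref{thm-upper}). The first term is the cost of federated learning without personalization and does not contain $\sigma_v$.
\item We prove a matching lower bound for all $p\ge1$ and all $n$ (Theorem~\ref{thm-lower}). The instance behind the exponent $(1+1/p)^2$ has one personal scalar per client and Gaussian noise. For $p=1$ it shows that the order $\eps^{-4}$ in \eqref{known} is optimal up to logarithms, even with such a small personal model.
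\item Together, these bounds locate the number of clients at which linear speedup ends. They also identify $1+\sqrt2$ as the exact order from which personalization costs at most logarithmic factors (Corollary~\ref{cor}).
\end{itemize}

The exponent has a simple interpretation. The shared variable travels a distance of order $1/\eps$. A bias of order $\eps$ is achievable once each client knows its optimal personal variable to accuracy $\delta=\eps^{1/p}$, which takes $\delta^{-2}$ samples. This knowledge can be extrapolated over a distance $\ell=\delta^{1/p}$. The total is $1/(\eps\ell\delta^2)=\eps^{-(1+1/p)^2}$.

\begin{table}[t]
\centering\small
\caption{Stochastic gradients per client for problem \eqref{prob}, with full participation and fixed $\sigma_u,\sigma_v>0$. Logarithms are omitted. The last three rows assume strongly convex personal problems of fixed dimension.}\label{tab}
\begin{tabular}{llll}
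\toprule
Result & Order & Complexity & Linear speedup up to\\
\midrule
FedSim, FedAlt \cite{pillutla} & $p\ge1$ & $O(\eps^{-4})$ & --\\
FedAvg-P, Scaffold-P \cite{chen} & $p\ge1$ & $O(\eps^{-4})$ & --\\
\midrule
Corollary~\ref{cor} & $p=1$ & $\Theta(\eps^{-4})$ & $n=1$\\
Corollary~\ref{cor} & $p=2$ & $\Theta(n^{-1}\eps^{-4}+\eps^{-9/4})$ & $n=\eps^{-7/4}$\\
Corollary~\ref{cor} & $p\ge1+\sqrt2$ & $\Theta(n^{-1}\eps^{-4}+\eps^{-2})$ & $n=\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related work}
The same loss of speedup appears in bilevel optimization with client-specific, strongly convex inner problems. There it persists in the analyses of \cite{li,niu}, although these assume Lipschitz Hessians and use Hessian oracles. The speedup in \cite{xiong} concerns a measure that weights the personal gradient by a ratio of step sizes. Other speedups for personalized models rely on similarity between clients \cite{even,labbi}. Optimal complexities are known for convex personalized objectives \cite{hanzely} and for stochastic first-order bilevel optimization on one machine \cite{pan}.

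In statistics, the bias caused by many poorly estimated individual parameters is the incidental parameter problem of Neyman and Scott \cite{neyman}. Our correction builds on bias reduction for panel data \cite{hahn,bonhomme}, orthogonal scores \cite{chernozhukov}, and higher-order corrections made from independent samples \cite{robins}. The additional task here is to maintain such a correction along an adaptive, high-dimensional path using only noisy gradients. We do so with normalized steps and extrapolated queries, as in \cite{cutkosky}, arranged in the binary-tree pattern of \cite{dwork}.

Our lower bound combines chain constructions \cite{carmon,arjevani} with moment matching \cite{lepski,cai}. The smooth indicator of the current link is adapted from \cite{arjevani}. The new element is a chain whose links are opened by keys, with each key bit encoded in the optimal personal scalars of a group of clients.

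\subsection{Organization}
Section~\ref{sec-pre} gives the model and assumptions. Section~\ref{sec-alg} develops and analyzes FedDebias-P. Section~\ref{sec-low} proves the lower bound and states the optimal complexity. Three technical proofs appear in Appendix~\ref{app}.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations and computational model}
The symbol $\|\cdot\|$ denotes Euclidean and operator norms, and $\|X\|_{L^2}=(\EE\|X\|^2)^{1/2}$. We write
\[
g_i=\nabla_uf_i,\qquad h_i=\nabla_vf_i,\qquad q=\lceil p\rceil-1,\qquad p_*=1+\sqrt2,\qquad \Lambda=\log(n/\eps).
\]
Note that $(1+1/p_*)^2=2$. Stationarity is measured as in the full-participation analysis of \cite{chen}:
\[
\cG(u,\vv)=\|\nabla_uf(u,\vv)\|^2+\avgi\|h_i(u,v_i)\|^2 .
\]
An algorithm with budget $N$ runs for $N$ steps. In each step, every client may request one stochastic gradient of its own function. The query points and the output may depend on internal randomness and on all earlier answers to all clients. A method with $T$ rounds of $K$ local steps has budget $KT$, whatever its client sampling rule.

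The positive parameters $L,\mu,\Delta,\sigma_u,\sigma_v,p,d_v$ are fixed. Constants $C$, $c$, and those in $O(\cdot)$ and $\asymp$ may depend on them, but never on $n$, $\eps$, or $d_u$. We always take $\eps$ below a threshold that depends only on the fixed parameters. A tilde hides powers of $\Lambda$.

\subsection{Assumptions}
The first two assumptions correspond to those of \cite{chen}. The third describes the personal problems.

\begin{assumption}[\textsc{Smoothness}]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz in $(u,v)$, and $f(0,0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[\textsc{Stochastic gradient}]\label{a2}
Each query by client $i$ uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ at the query point. Its two blocks have variances at most $\sigma_u^2$ and $\sigma_v^2$.
\end{assumption}

\begin{assumption}[\textsc{Personal regularity of order $p$}]\label{a3}
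Each $f_i(u,\cdot)$ is $\mu$-strongly convex. The map $h_i$ is $q$ times differentiable in $(u,v)$, with $\|D^jh_i\|\le L$ for $1\le j\le q$, and $D^qh_i$ is $(p-q)$-H\"older with constant $L$.
\end{assumption}

For $p=1$, Assumption~\ref{a3} adds only strong convexity. For $p=2$, it asks that $\nabla^2_{vv}f_i$ and $\nabla^2_{uv}f_i$ be Lipschitz, as in \cite{li,niu}. Logistic regression with bounded shared and personal features and a ridge penalty on $v_i$ satisfies it for every $p$, with a suitable $L$.

Let $N^*(n,\eps)$ be the least budget for which, in every dimension $d_u$, some algorithm outputs $(\hat u,\hat\vv)$ with $\EE\,\cG(\hat u,\hat\vv)\le\eps^2$ on all instances satisfying Assumptions~\ref{a1}--\ref{a3}.

Let $v_i^*(u)$ minimize $f_i(u,\cdot)$, and put $\Phi(u)=\min_{\vv}f(u,\vv)$. Then $v_i^*$ is $(L/\mu)$-Lipschitz and $\nabla\Phi(u)=\avgi g_i(u,v_i^*(u))$. Evaluating $f$ at $(u',\vv^*(u))$ gives
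\begin{equation}\label{descent}
\Phi(u')\le\Phi(u)+\langle\nabla\Phi(u),u'-u\rangle+\tfrac L2\|u'-u\|^2 .
\end{equation}
Smoothness and the inequality $\mu\|v_i-v_i^*(u)\|\le\|h_i(u,v_i)\|$ give
\begin{equation}\label{compare}
\cG(u,\vv)^{1/2}\le\|\nabla\Phi(u)\|+L\max_i\|v_i-v_i^*(u)\|,\qquad
\|\nabla\Phi(u)\|^2\le(1+L^2/\mu^2)\,\cG(u,\vv).
\end{equation}

\section{FedDebias-P Algorithm}\label{sec-alg}
In this section we take $1<p\le p_*$. This covers larger orders too, since regularity of order $p>p_*$ implies regularity of order $p_*$ with H\"older constant $2L$.

\subsection{Algorithm development}
The server runs normalized gradient descent on $\Phi$. During an epoch, client $i$ holds its personal variable at a point $c_i$. It adds to its shared gradient an estimate of the resulting bias
\[
\psi_i(u)=g_i(u,v_i^*(u))-g_i(u,c_i).
\]
For this it needs a rough estimate, called the \emph{pilot}, of
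\[
\phi_i(u)=\big(v_i^*(u),\ \ell J_i(u)\big),\qquad J_i(u)=D_v\nabla f_i(u,v_i^*(u))\in\RR^{(d_u+d_v)\times d_v}.
\]
Every client must have an accurate pilot. The bias estimates may be very noisy, since only their average over clients matters.

The step size, number of rounds, and batch size are
\[
\eta=\frac{\eps}{16L},\qquad T=\Big\lceil\frac{512L\Delta}{\eps^2}\Big\rceil,\qquad K_0=\Big\lceil\frac{1024\sigma_u^2}{n\eps^2}\Big\rceil .
\]
Let $c_0$ be a small constant, fixed in the proof of Theorem~\ref{thm-upper}. Put $\delta=S\eta$ and $\ell=S'\delta$, where $S$ and then $S'$ are the largest powers of two such that $\delta^p\le c_0\eps$ and $\ell^p\le\delta$. Thus $\delta\asymp\eps^{1/p}$ and $\ell\asymp\delta^{1/p}$. Finally, set
\[
A=\sqrt{\ell/\delta}\ge1,\qquad R=\big\lceil A^{2q+2}\delta^{2-2p}/n\big\rceil .
\]

\paragraph{Local fits.}
Let $Z=\{z\in\mathbb Z_{\ge0}^{d_v}:\sum_jz_j\le q\}$. Given estimates of $\nabla f_i(u,c+rz)$ for $z\in Z$, the \emph{fit} at $(u,c,r)$ is the unique polynomial
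\[
w\mapsto\hat G_0+\hat G_1w+\hat G_2[w,w]
\]
of degree at most $q$ that takes these values at $w=rz$. This is the only place where we use that $d_v$ is fixed. Superscripts $u$ and $v$ denote the two blocks of rows.

\paragraph{The routine $\textsc{Pilot}(u,r)$.}
The client finds a point $c$ within $r^p$ of $v_i^*(u)$. It forms a fit at $(u,c,r)$ from estimates with errors at most $r^p$, and returns $(c,\ell\hat G_1)$. Lemma~\ref{lem-pilot} implements these steps with high probability.

\paragraph{The routine $\textsc{Correct}(u,r)$.}
Let $(c_i,\ell\hat J)$ be the current pilot. Put $W=(\hat J^v)^{-1}$, or $W=0$ if this matrix is singular, and $\Pi=[\,I,\ -\hat J^uW\,]$. The client forms three independent fits $\hat G,\hat G',\hat G''$ at $(u,c_i,r)$, using means of $\lceil(Ar)^{-2}\rceil$ samples at each grid point. With $\hat w=-W\hat G_0^v$ and $\hat w'=-W(\hat G_0')^v$, it computes
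\begin{equation}\label{est}
Y=\hat J^u\hat w+\Pi\hat G_1'\hat w+\mathbf 1_{\{p>2\}}\,\Pi\Big(\hat G_1''\big(I-W(\hat G_1')^v\big)\hat w+\hat G_2''[\hat w,\hat w']\Big).
\end{equation}
The routine returns the mean of $R$ independent copies of $Y$.

\paragraph{Tracking along a path.}
Both routines become cheaper and less accurate as $r$ grows. A \emph{tracker} uses cheap calls for short displacements. It has a scale $\varrho$, a length $m$ that is a power of two, and a routine $\textsc{Eval}$. It receives points $x_0,\dots,x_{m-1}$ one at a time, with $\|x_t-x_{t-1}\|\le\varrho/m$, and starts from $E_0=\textsc{Eval}(x_0,\varrho)$.

For $t\ge1$, let $s$ be the largest power of two dividing $t$. Put $r_s=\varrho(m/s)^{2/3}$ and write $x_t=x_{t-s}+\tau r_se$, where $\|e\|=1$ and $0\le\tau\le s\varrho/(mr_s)\le1$. The tracker outputs
\begin{equation}\label{track}
E_t=E_{t-s}+\sum_{j=0}^2\alpha_j\,\textsc{Eval}(x_{t-s}+jr_se,\ r_s),\qquad
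\alpha=\Big(\frac{\tau(\tau-3)}2,\ \tau(2-\tau),\ \frac{\tau(\tau-1)}2\Big).
\end{equation}
Every call $\textsc{Eval}(u,r)$ satisfies $r\ge\varrho$ and $\|u-x_0\|\le3r$.

Algorithm~\ref{alg} gives each client two trackers. The pilot tracker uses $(\ell,S',\textsc{Pilot})$ and the correction tracker uses $(\delta,S,\textsc{Correct})$. In both cases $m=O(\varrho^{1-p})$. All radii are therefore $O(\varrho^{(5-2p)/3})$, and are at most $1$ for small $\eps$.

\begin{algorithm}[t]
\caption{FedDebias-P}\label{alg}
\begin{algorithmic}[1]
\State $u^0\gets0$.
\For{$t=0,\dots,T-1$}
\For{all clients $i$ in parallel}
\If{$S$ divides $t$}\Comment{New epoch}
\State Restart the pilot tracker if $SS'$ divides $t$.
\State Pass $u^t$ to the pilot tracker and take its output as $(c_i,\ell\hat J_i)$.
\State Restart the correction tracker.
\EndIf
\State Pass $u^t$ to the correction tracker and obtain $\hat\psi_i^t$.
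\State Send $\hat\psi_i^t$ plus the mean of $K_0$ samples of $g_i(u^t,c_i)$.
\EndFor
\State Average the messages to get $\hat g^t$, and set $u^{t+1}\gets u^t-\eta\hat g^t/\|\hat g^t\|$, with $0/0=0$.
\EndFor
\State Draw $\hat t$ uniformly from $\{t:\|\hat g^t\|\le\frac2T\sum_{t'}\|\hat g^{t'}\|\}$, and set $\hat u\gets u^{\hat t}$.
\State Each client computes $\hat v_i$ within $\eps/(4L)$ of $v_i^*(\hat u)$ by Lemma~\ref{lem-pilot}.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\subsubsection{Supporting lemmas}
We first show that a tracker retains the accuracy of its most accurate call.

\begin{lemma}[\textsc{Bounding the tracking error}]\label{lem-track}
Let $\varphi$ be a map and $P$ a polynomial of degree at most two, both possibly random, such that
\begin{equation}\label{poly}
\|\varphi(u)-P(u)\|\le C(\varrho+\|u-x_0\|)^p\qquad\text{whenever }\|u-x_0\|\le3 .
\end{equation}
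If every call $\textsc{Eval}(u,r)$ differs from $\varphi(u)$ by $O(r^p)$ almost surely, then $E_t-\varphi(x_t)=O(\varrho^p)$ almost surely. The same implication holds with both errors measured in $L^2$.
\end{lemma}
\begin{proof}
Each call differs from $P(u)$ by $O(r^p)$. Lagrange interpolation on a line gives
\[
P(x_t)-P(x_{t-s})=\sum_j\alpha_jP(x_{t-s}+jr_se),\qquad \sum_j|\alpha_j|\le4\tau .
\]
Hence the increment in \eqref{track} estimates $P(x_t)-P(x_{t-s})$ with error at most
\[
C\,\frac{s\varrho}{mr_s}\,r_s^p=C\varrho^p(s/m)^{(5-2p)/3}.
\]
Unrolling \eqref{track} uses each power of two at most once, and these errors have a geometric sum because $p<5/2$. The errors $E_0-P(x_0)$ and $P(x_t)-\varphi(x_t)$ are also $O(\varrho^p)$.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[\textsc{Polynomial approximation}]\label{lem-poly}
The map $D_v\nabla f_i$ is bounded and H\"older of exponent $\min\{1,p-1\}$ in $(u,v)$. Moreover:
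\begin{enumerate}
\item[(a)] Let $G_0,\dots,G_q$ be the Taylor coefficients of $\nabla f_i(u,\cdot)$ at $c$, and put $G_2=0$ if $q=1$. Then $G_1,G_2=O(1)$ and
\[
\nabla f_i(u,c+w)=G_0+G_1w+G_2[w,w]+O(\|w\|^p).
\]
A fit from estimates with errors $e_z$ satisfies $\|\hat G_j-G_j\|\le Cr^{-j}(r^p+\sum_z\|e_z\|)$.
\item[(b)] For every $x_0$, the map $\phi_i$ satisfies \eqref{poly} for some $P$, with $\varrho=\ell$.
\item[(c)] If $\|c_i-v_i^*(x_0)\|=O(\delta)$, then $\psi_i$ satisfies \eqref{poly} for some $P$, with $\varrho=\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textsc{Computing pilots}]\label{lem-pilot}
Let $\|u\|\le\eta T+3$ and $\eps^2\le\rho\le1$. With $O(\Lambda^2\rho^{-2})$ queries, a client can estimate $v_i^*(u)$, or $\nabla f_i$ at a given point, to accuracy $\rho$ with failure probability at most $(\eps/n)^7$. The estimate of $v_i^*(u)$ always has norm $O(\sqrt n+1/\eps)$. If none of its estimates fails, then $\textsc{Pilot}(u,r)=\phi_i(u)+O(r^p)$ for $\ell\le r\le1$.
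\end{lemma}

The following lemma is the main step. Although each fit has noise of order $Ar$, which exceeds the spacing $r$ of its grid, the bias of \eqref{est} does not depend on $A$.

\begin{lemma}[\textsc{Bounding the correction}]\label{lem-corr}
Suppose that the pilot satisfies
\begin{equation}\label{good}
\|c_i-v_i^*(x_0)\|=O(\delta),\qquad\|\hat J-J_i(x_0)\|=O(\delta^{1-1/p}).
\end{equation}
If $\delta\le r\le1$ and $\|u-x_0\|\le3r$, then, conditionally on the pilot and $u$,
\[
\|\EE Y-\psi_i(u)\|\le Cr^p,\qquad\|Y\|_{L^2}\le CrA^{q+1}.
\]
\end{lemma}
\begin{proof}
Let $w=v_i^*(u)-c_i=O(r)$ and $\kappa=r^{1-1/p}$. Let $G_j$ be the Taylor coefficients at $(u,c_i)$. Since $r^{\min\{1,p-1\}}\le\kappa$, we have $G_1-\hat J=O(\kappa)$. Since $J_i^v\succeq\mu I$ and $\delta$ is small, $\hat J^v$ is invertible and $W,\Pi=O(1)$. Also $\Pi\hat J=0$. Therefore
\[
\Pi G_1=O(\kappa),\qquad U:=I-WG_1^v=O(\kappa),\qquad w_0:=-WG_0^v=O(r).
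\]
Apply $\Pi$ to the expansion in Lemma~\ref{lem-poly}(a), and separately apply $W$ to its personal block. Using $h_i(u,c_i+w)=0$, we obtain
\begin{align}
\psi_i(u)&=\hat J^uw_0+\Pi G_1w+\Pi G_2[w,w]+O(r^p),\label{exp1}\\
w&=w_0+Uw+O(r^{\min\{2,p\}}).\label{exp2}
\end{align}
In particular, $w-w_0=O(\kappa r)$.

If $p\le2$, replacing $w$ by $w_0$ in \eqref{exp1} causes an error $O(\kappa^2r)$. This is $O(r^p)$ because $\kappa^2\le\kappa^p=r^{p-1}$. If $p>2$, then $\kappa^2\le r$, so \eqref{exp2} gives $w=w_0+Uw_0+O(r^2)$. Substitute this in the linear term of \eqref{exp1}, and substitute $w_0$ in the quadratic term. The error is $O(\kappa r^2)$, which is $O(r^p)$ because $p+1/p\le2\sqrt2<3$. In both cases,
\begin{equation}\label{exp3}
\psi_i(u)=\hat J^uw_0+\Pi G_1w_0+\mathbf 1_{\{p>2\}}\Pi\big(G_1Uw_0+G_2[w_0,w_0]\big)+O(r^p).
\end{equation}

Fits are linear in their data and $0\in Z$. Thus $\EE\hat w=\EE\hat w'=w_0$ and $\EE\hat G_j=G_j+O(r^{p-j})$. Within each product in \eqref{est}, the random factors come from different fits and are independent. Hence $\EE Y$ equals the right side of \eqref{exp3} up to $O(r^p)$.

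Finally, each sample mean has error $O(Ar)$ in $L^2$. The $L^2$ norms of $\hat w$, $\hat G_1$, and $\hat G_2$ are therefore $O(Ar)$, $O(A)$, and $O(A/r)$. Multiplying these bounds, again by independence, proves the second claim.
\end{proof}

\subsubsection{Convergence rate}

\begin{theorem}[\textsc{Convergence of FedDebias-P}]\label{thm-upper}
Let Assumptions~\ref{a1}--\ref{a3} hold with $p>1$, and run Algorithm~\ref{alg} with order $\min\{p,p_*\}$. Then $\EE\,\cG(\hat u,\hat\vv)\le\eps^2$, and the number of queries per client is at most
\[
C_0\frac{L\Delta\sigma_u^2}{n\eps^4}+C\Lambda^2\eps^{-\max\{2,(1+1/p)^2\}},
\]
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
\emph{Gradient error.} First consider an ideal run, in which every failed estimate from Lemma~\ref{lem-pilot} is replaced by the exact value. By Lemmas~\ref{lem-track}, \ref{lem-poly}(b), and \ref{lem-pilot}, each pilot has error $O(\ell^p)$. Since $\ell^p\le\delta$, condition \eqref{good} holds at the first point $x_0$ of every epoch.

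All correction trackers use the same points and weights. Their average is thus a tracker for $\avgi\psi_i$. Conditionally on the past, one of its calls averages $nR$ independent variables of the form \eqref{est}. By Lemma~\ref{lem-corr}, its $L^2$ error is at most
\[
Cr^p+\frac{CrA^{q+1}}{\sqrt{nR}}\le Cr^p+Cr\delta^{p-1}=O(r^p).
\]
Let $e^t=\hat g^t-\nabla\Phi(u^t)$. Lemmas~\ref{lem-track} and \ref{lem-poly}(c) give $\|e^t\|_{L^2}\le\sigma_u/\sqrt{nK_0}+C\delta^p$, with $C$ independent of $c_0$. We fix $c_0$ so that $\|e^t\|_{L^2}\le\eps/16$.

\emph{Descent.} By \eqref{descent}, $\Phi(u^{t+1})\le\Phi(u^t)-\eta\|\hat g^t\|+\eta\|e^t\|+L\eta^2/2$. Summing yields
\[
\frac1T\sum_t\|\hat g^t\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac1T\sum_t\|e^t\|\le\frac\eps{16}+\frac1T\sum_t\|e^t\| .
\]
Hence $\|\hat g^{\hat t}\|_{L^2}\le\eps/4$. At least $T/2$ indices are eligible to be $\hat t$, so $\|e^{\hat t}\|_{L^2}\le\sqrt2\,\eps/16$. By \eqref{compare}, the ideal run satisfies $\EE\,\cG\le(\frac14+\frac{\sqrt2}{16}+\frac14)^2\eps^2<\eps^2/2$.

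The algorithm uses Lemma~\ref{lem-pilot} $O(n\eps^{-2})$ times. The real and ideal runs therefore differ with probability $O(\eps^5/n^6)$. The real output always has $\cG=O(n\eps^{-2})$. Indeed, $\|\hat u\|=O(1/\eps)$, $\|\hat v_i\|=O(\sqrt n+1/\eps)$, and smoothness gives $\cG(0,0)\le2L\Delta$. Failures thus contribute $O(\eps^3)\le\eps^2/2$.

\emph{Cost.} The plain gradients cost $TK_0\le T+2^{20}L\Delta\sigma_u^2/(n\eps^4)$. A tracker of length $m$ makes at most $3m/s$ calls at radius $r_s$. The pilot tracker is started $O(1/(\eps\ell))$ times, so its total cost is at most
\[
\frac{C\Lambda^2}{\eps\ell}\sum_s\ell^{-2p}\Big(\frac{S'}s\Big)^{1-4p/3}
=O\Big(\frac{\Lambda^2}{\eps\ell\delta^2}\Big)=O\big(\Lambda^2\eps^{-(1+1/p)^2}\big).
\]
Here $s$ ranges over powers of two up to the length of the tracker. The correction tracker is started $O(1/(\eps\delta))$ times, so its total cost is at most
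\[
\frac{CR}{\eps\delta}\sum_s\frac Ss\Big(1+\frac{(s/S)^{4/3}}{A^2\delta^2}\Big)
=O\Big(\frac R{\eps^2}+\frac R{\eps\ell\delta^2}\Big)=O\Big(\frac R{\eps\ell\delta^2}\Big),
\]
where the last step uses $p\le p_*$. Finally, $A^{2p}\asymp\delta/\eps$ implies
\[
\frac{R-1}{\eps\ell\delta^2}\le\frac{A^{2q}}{n\eps\delta^{2p+1}}=O\Big(\frac{A^{-2(p-q)}}{n\eps^4}\Big).
\]
Since $q<p$ and $A\to\infty$ as $\eps\to0$, this part of the cost is at most $L\Delta\sigma_u^2/(n\eps^4)$ for small $\eps$.
\end{proof}

\begin{remark}[\textsc{Communication}]
FedDebias-P uses $O(L\Delta/\eps^2)$ rounds, in each of which a client receives and sends one vector in $\RR^{d_u}$. Personal variables stay on their clients. If at most $K$ local queries are allowed per round, splitting the longer rounds gives $O(L\Delta/\eps^2+N/K)$ rounds, where $N$ is the bound in Theorem~\ref{thm-upper}.
\end{remark}

\section{Lower Bound}\label{sec-low}
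We assume $L\ge4\mu$. After rescaling the objective, it suffices to construct instances with $L=2$ that are $\frac12$-strongly convex in $v$. We take $d_v=1$. For larger $d_v$, add half the squared norm of the remaining personal coordinates.

\subsection{Instance development}
The shared variable consists of $M$ links $u_1,\dots,u_M\in\RR^k$. To pass link $j$, an algorithm must find the orthant given by a random key $\omega_j\in\{\pm1\}^k$. The shared gradient points to this orthant when the personal variables are optimal. However, the key is encoded in a parity of these optimal values, which noisy observations conceal.

Set
\begin{gather*}
k=4\lceil2\log_2(n/\eps)\rceil,\qquad\gamma=12\eps,\qquad\delta=(k^7\gamma)^{1/p},\qquad\ell=k^4\delta^{1/p},\\
M=\Big\lfloor\frac{\Delta}{48k\gamma\ell}\Big\rfloor,\qquad N_0=\Big\lfloor\frac1{2k^4\delta^2}\Big\rfloor .
\end{gather*}
The scales $\delta$ and $\ell$ play the same roles as in Section~\ref{sec-alg}. For now assume $1\le p\le p_*$, $n\ge k$, and $\ell\le1$. Then
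\begin{equation}\label{scales}
\gamma\le\delta/k^7,\qquad\delta\le\ell/k^4 .
\end{equation}
Since $\eps$ is small, $k$ exceeds any prescribed constant, and $M,N_0\ge1$.

\paragraph{Hidden parameters.}
Split the clients into $k$ groups of sizes $n_b\ge n/(2k)$, and let $b(i)$ be the group of client $i$. Draw independent uniform keys $\omega_1,\dots,\omega_M$. Given the keys, draw independently for each $i$ and $j$
\[
\theta_{ij}=\delta(\zeta_1+\dots+\zeta_k),\qquad\zeta\text{ uniform on }\Big\{\zeta\in\{\pm1\}^k:\prod_a\zeta_a=\omega_{j,b(i)}\Big\}.
\]
Because $4$ divides $k$,
\begin{equation}\label{parity}
|\theta_{ij}|\le k\delta,\qquad\cos\frac{\pi\theta_{ij}}{2\delta}=\omega_{j,b(i)} .
\end{equation}

\paragraph{Gates.}
Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between $0$ and $1$ elsewhere. Define the smooth functions
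\[
\chi(z)=1-\Gamma(|z|-1),\qquad\lambda(z)=\int_0^z\chi,\qquad\nu(z)=|z|-|\lambda(z)| .
\]
Then $\lambda(z)=z$ on $[-1,1]$ and $|\lambda|\le2$. The function $\nu$ is even and nonnegative, $|\nu'|\le1$, and
\begin{equation}\label{slope}
\nu'(z)-\chi(z)=-1\qquad\text{for all }z\le1 .
\end{equation}
Write $y_{jb}=\omega_{jb}u_{jb}$ and $m_j=\min_by_{jb}$. We say that $u$ \emph{opens} link $j$ if $m_j>0$. Define
\[
o_j=\prod_b\Gamma(y_{jb}/\delta),\qquad s_j=\prod_b\Gamma(y_{jb}/\ell-1),\qquad t_j=\prod_b\Gamma(y_{jb}/\ell-2).
\]
These three gates vanish with all their derivatives unless $u$ opens link $j$. With $t_0=1$, put
\[
a_j(u)=t_{j-1}\Big(1-\Gamma\Big(\sum_{j'\ge j}s_{j'}\Big)\Big).
\]
If $j\ge2$ and $a_j>0$, then $s_{j-1}=1$, so $a_1=\dots=a_{j-1}=0$. Also, all derivatives of $a_j$ vanish wherever $a_j$ does. Thus at each point at most one $a_j$ has a nonzero value or derivative.

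\paragraph{Objective and oracle.}
Let
\[
V(u)=\gamma\sum_{j,b}\Big[\delta\,\nu\Big(\frac{u_{jb}}\delta\Big)-12\ell\,o_j(u)\,\lambda\Big(\frac{y_{jb}}{3\ell}\Big)\Big].
\]
At each query of client $i$, draw independent pairs
\begin{equation}\label{obs}
(X_j,X_j')\sim\mathcal N\big((\theta_{ij},\ \theta_{ij}^2/\ell),\ k^{-2}I_2\big),\qquad j=1,\dots,M,
\end{equation}
and return the gradient of
\begin{equation}\label{hard}
F_i(u,v)=\frac{v^2}2+V(u)+\sum_{j=1}^M\Big[-X_j\ell a_j\lambda\Big(\frac v\ell\Big)+\frac{X_j'\ell a_j^2}2-\frac{n\gamma\delta}{n_{b(i)}}a_j\lambda\Big(\frac{u_{j,b(i)}}\delta\Big)\cos\frac{\pi v}{2\delta}\Big].
\end{equation}
The function $f_i$ is the expectation of $F_i$ over \eqref{obs}.

\subsection{Complexity analysis}

\subsubsection{Supporting lemmas}
The first lemma is proved in Appendix~\ref{app}.

\begin{lemma}[\textsc{Validity of the instance}]\label{lem-valid}
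For all values of the hidden parameters, the instance satisfies Assumptions~\ref{a1}--\ref{a3} with $L=2$ and $\mu=1/2$. Moreover, $\|g_i-\nabla V\|=O(1/k)$ everywhere.
\end{lemma}

\begin{lemma}[\textsc{Bounding the gradient from below}]\label{lem-grad}
If $u$ does not open link $M$, then $\cG(u,\vv)>2\eps^2$ for every $\vv$.
\end{lemma}
\begin{proof}
Let $\theta_i(u)=\sum_j\theta_{ij}a_j(u)$. For $|v|\le\ell$, the term $v^2/2$ and the expectations of the first two bracketed terms in \eqref{hard} add up to $\frac12(v-\theta_i(u))^2$. The cosine term has derivative $O(k\gamma)$ in $v$. Strong convexity therefore gives $v_i^*(u)=\theta_i(u)+O(k\gamma)$, and in particular $|v_i^*(u)|<\ell$.

By \eqref{gate} in the appendix, $\|\nabla a_j\|=O(\sqrt k/\ell)$. The terms of $g_i(u,v_i^*(u))$ that contain $\nabla a_j$ thus have total norm $O(k^{5/2}\gamma\delta/\ell)=O(\gamma/k)$. Averaging over clients gives
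\begin{equation}\label{partial}
\frac{\partial\Phi}{\partial y_{jb}}=\frac{\partial V}{\partial y_{jb}}-\gamma a_j\beta_{jb}\,\chi(y_{jb}/\delta)+O(\gamma/k),\qquad
\beta_{jb}=\frac{\omega_{jb}}{n_b}\sum_{i:\,b(i)=b}\cos\frac{\pi v_i^*(u)}{2\delta}.
\end{equation}
Always $|\beta_{jb}|\le1$. If $a_j=1$, then \eqref{scales} and \eqref{parity} give $\beta_{jb}=1-O(1/k)$. The function $o_j\sum_b\lambda(y_{jb}/(3\ell))$ is nondecreasing in each $y_{jb}$, so $\partial V/\partial y_{jb}\le\gamma\nu'(y_{jb}/\delta)$.

Let $j$ be the largest index with $m_j\ge\delta$, or $j=0$ if there is none. By hypothesis, $j<M$.

Suppose first that $j\ge1$ and $m_j\le3\ell$. Choose $b$ with $y_{jb}=m_j$. Here $o_j=1$ and $\nabla o_j=0$, so $\partial V/\partial y_{jb}\le\gamma-4\gamma$. By \eqref{partial}, $\partial\Phi/\partial y_{jb}\le-2\gamma+O(\gamma/k)$.

Otherwise $t_j=1$, while $s_{j'}=0$ for all $j'>j$. Thus $a_{j+1}=1$. Choose $b$ with $y_{j+1,b}<\delta$. Then \eqref{slope} and \eqref{partial} give $\partial\Phi/\partial y_{j+1,b}\le-\gamma+O(\gamma/k)$.

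In both cases $\|\nabla\Phi(u)\|\ge\gamma/2=6\eps$. By \eqref{compare}, $\cG\ge36\eps^2/17$.
\end{proof}

\begin{lemma}[\textsc{Hiding a key bit}]\label{lem-hide}
Let $P_\pm$ be the law of $N_0$ observations $(X_j,X_j')$ of client $i$, given $\omega_{j,b(i)}=\pm1$ and averaged over $\theta_{ij}$. The total variation distance between $P_+$ and $P_-$ is at most $2^{-k}$.
\end{lemma}
\begin{proof}
Let $\pi_\pm$ be the two laws of $\theta_{ij}$, and put $\bar\pi=\pi_+-\pi_-$. The two conditional laws of $\zeta$ differ by the density $2\prod_a\zeta_a$ relative to the uniform measure on the cube. Hence $\bar\pi$ annihilates all polynomials in $\theta$ of degree less than $k$.

Put $z(\theta)=k\sqrt{N_0}\,(\theta,\theta^2/\ell)$. By \eqref{scales} and \eqref{parity}, $\|z(\theta)\|^2\le2N_0k^4\delta^2\le1$. Let $Q$ be the law of the observations when their mean is zero, and let $\mathcal L_\theta$ be their density relative to $Q$ given $\theta$. A Gaussian integral gives $\EE_Q[\mathcal L_\theta\mathcal L_{\theta'}]=\exp\langle z(\theta),z(\theta')\rangle$. Therefore
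\[
\EE_Q\Big(\int\mathcal L_\theta\,d\bar\pi\Big)^2
=\sum_{d\ge k/2}\frac1{d!}\iint\langle z(\theta),z(\theta')\rangle^d\,d\bar\pi\,d\bar\pi\le\frac8{(k/2)!},
\]
since each term with $d<k/2$ has degree less than $k$ in $\theta$. By Cauchy--Schwarz, the distance is at most $\sqrt{2/(k/2)!}$, which is below $2^{-k}$ for large $k$.
\end{proof}

\begin{lemma}[\textsc{Bounding the progress}]\label{lem-prog}
For any algorithm with budget $N=MN_0$, the output opens link $M$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Divide the steps into $M$ phases of length $N_0$, and count the output as a point of phase $M$. Consider a modified run in which, during phase $j$, the gates $o_{j'},s_{j'},t_{j'}$ with $j'\ge j$ are replaced by zero. Use the same randomness for both runs. They agree until some point of a phase $j$ opens a link $j'\ge j$. It thus suffices to bound, in the modified run, the probabilities of the events
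\[
\mathcal B_j=\{\text{some point of phases }1,\dots,j\text{ opens link }j\}.
\]

During phase $j$ of the modified run, $a_{j'}=0$ for $j'>j$. The sample function is then determined by $\omega_1,\dots,\omega_{j-1}$ and the pairs \eqref{obs} with indices at most $j$. Consequently, the points of phases $1,\dots,j$ are functions of two independent objects. The first consists of the algorithm's randomness and all variables of the earlier links, and is independent of all variables of link $j$. The second consists of the $N_0$ pairs $(X_j,X_j')$ of each client in phase $j$.

Given $\omega_j$, the second object has law $\bigotimes_iP_{\omega_{j,b(i)}}$. By Lemma~\ref{lem-hide}, this law is within $n2^{-k}$ of $P_+^{\otimes n}$. Under the latter law, the points are independent of $\omega_j$, and each opens link $j$ with probability at most $2^{-k}$. Hence
\[
\sum_j\Pr(\mathcal B_j)\le M(n+nN+1)2^{-k}.
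\]
This is at most $1/2$, because $M,N_0=O(\eps^{-2})$ and $2^k\ge(n/\eps)^8$.
\end{proof}

\subsubsection{Optimal complexity}
We also use Theorem~3 of Arjevani et al.\ \cite{arjevani}. It states that, for absolute constants $c,c'>0$ and $\eps\le c'\sqrt{L\Delta}$, every randomized algorithm needs at least $cL\Delta\sigma^2/\eps^4$ queries in the worst case to reach $\EE\|\nabla F\|\le\eps$. Here $F$ ranges over $L$-smooth functions of unrestricted dimension with initial gap at most $\Delta$, and the gradient oracle is unbiased with variance at most $\sigma^2$.

\begin{theorem}[\textsc{Lower bound}]\label{thm-lower}
For every $p\ge1$, $d_v\ge1$, $n\ge1$, and $L\ge4\mu$,
\[
N^*(n,\eps)\ge\frac{c}{n\eps^4}+\Lambda^{-C}\eps^{-\max\{2,(1+1/p)^2\}}.
\]
\end{theorem}
\begin{proof}
We prove three separate bounds, whose maximum is at least a third of their sum.

\emph{The term $1/(n\eps^4)$.} Take $f_i(u,v)=F(u)+\frac12\|v\|^2$. An algorithm with budget $N$ can be simulated by $nN$ sequential queries, so the cited theorem gives $N^*\ge c/(n\eps^4)$. In particular $N^*\ge1$. This also settles the cases excluded from the construction. If $n<k$, the bound just proved is at least $c\eps^{-4}/k$. If $\ell>1$, then $1/\eps$ is bounded by a power of $\Lambda$, and $N^*\ge1$ suffices.

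\emph{The term $\eps^{-(1+1/p)^2}$.} This term matters only for $p\le p_*$. By Lemmas~\ref{lem-grad} and \ref{lem-prog}, every algorithm with budget $MN_0$ has $\EE\,\cG>\eps^2$ on average over the hidden parameters. It therefore fails on some instance, which is admissible by Lemma~\ref{lem-valid}. Thus
\[
N^*>MN_0\ge\frac{c}{k^5\gamma\ell\delta^2}\ge\Lambda^{-C}\eps^{-1-1/p^2-2/p}.
\]

\emph{The term $\eps^{-2}$.} Choose the scales as for $p=1$, and give every client exact gradients of
\[
\tfrac12v^2+V(u)-\gamma\delta\sum_{j,b}a_j(u)\lambda(y_{jb}/\delta).
\]
The last sum obeys the same derivative bounds as the cosine term in the proof of Lemma~\ref{lem-valid}. Since $h_i=v$, the instance is admissible for every $p$. Formula \eqref{partial} holds with $\beta_{jb}=1$, so Lemma~\ref{lem-grad} remains valid.

Use the modified run of Lemma~\ref{lem-prog} with one step per phase. Answers in step $j$ now depend only on $\omega_1,\dots,\omega_j$, so the points of steps $1,\dots,j$ are independent of $\omega_j$. Treat the output after $M-1$ steps as a point of step $M$. It opens link $M$ with probability at most $nM^2 2^{-k}\le1/2$. Hence $N^*\ge M\ge\Lambda^{-C}\eps^{-2}$.
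\end{proof}

\begin{corollary}[\textsc{Optimal complexity}]\label{cor}
For every fixed $p\ge1$, $d_v\ge1$, and $L\ge4\mu$,
\[
N^*(n,\eps)=\widetilde\Theta\Big(\frac1{n\eps^4}+\eps^{-\max\{2,(1+1/p)^2\}}\Big).
\]
Consequently, the best possible speedup is
\[
\frac{N^*(1,\eps)}{N^*(n,\eps)}=\widetilde\Theta\Big(\min\big\{n,\ \eps^{-2},\ \eps^{-4+(1+1/p)^2}\big\}\Big).
\]
\end{corollary}
\begin{proof}
For $p>1$, combine Theorems~\ref{thm-upper} and \ref{thm-lower}. For $p=1$, the upper bound is \eqref{known}. It also follows from the standard bound for stochastic gradient descent \cite{ghadimi}, applied in the norm $(\|u\|^2+\frac1n\sum_i\|v_i\|^2)^{1/2}$. In this norm $f$ is $L$-smooth, its squared gradient norm is $\cG$, and the gradient variance is at most $\sigma_u^2/n+\sigma_v^2$.
\end{proof}

\begin{remark}[\textsc{Optimality of FedAvg-P}]
For $p=1$, instance \eqref{hard} satisfies all assumptions of \cite{chen}. By Lemma~\ref{lem-valid}, this includes bounded gradient dissimilarity, with a constant that tends to zero. Under those assumptions, FedAvg-P with full participation is therefore optimal in $n$ and $\eps$ up to logarithms. Neither control variates nor additional communication can restore linear speedup.
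\end{remark}

\section{Conclusion}
For strongly convex personal models of fixed dimension, we determined the per-client stochastic gradient complexity of partial model personalization, up to logarithms, for every number of clients and every order of smoothness. Linear speedup lasts until the cost reaches $\eps^{-\max\{2,(1+1/p)^2\}}$, and one personal scalar is enough to stop it there. The results concern small $\eps$, and FedDebias-P has not been tested numerically. We have not determined the sharp logarithmic factors, the dependence on $d_v$, or a matching upper bound under partial participation.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem-poly}]
Drop the index $i$, and let $B=D_uh$. Differentiating $f(u,c+w)-f(u,c)=\int_0^1\langle h(u,c+tw),w\rangle\,dt$ in $u$ gives
\begin{equation}\label{integral}
g(u,c+w)-g(u,c)=\int_0^1B(u,c+tw)^\top w\,dt .
\end{equation}
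It follows that $D_v\nabla f=(Dh)^\top$. This map and its first $q-1$ derivatives are bounded, and its derivative of order $q-1$ is $(p-q)$-H\"older. This proves the opening claim and, by Taylor's theorem, the expansion in (a). Interpolation on $Z$ is a fixed linear map that reproduces polynomials of degree at most $q$. Applying it to the Taylor remainders and the errors $e_z$, and rescaling by $r$, gives the bound on the fit.

For (b), the implicit function theorem gives $Dv^*=-(D_vh)^{-1}B$, evaluated at $(u,v^*(u))$. The inverse has norm at most $1/\mu$. By the chain rule, $Dv^*$ and $J$ have the regularity just stated for $Dh$. With $d=u-x_0$, the map $v^*$ is thus within $O(\|d\|^p)$ of its Taylor polynomial of degree $q$. Likewise, $J$ is within $O(\|d\|^{p-1})$ of its Taylor polynomial of degree $q-1$. Now use $\ell\|d\|^{p-1}\le(\ell+\|d\|)^p$.

For (c), put $\rho=\delta+\|d\|\le4$ and $w=v^*(u)-c=O(\rho)$. Expanding $B$ at $(x_0,c)$ in \eqref{integral} gives
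\[
\psi(u)=B(x_0,c)^\top w+\mathbf 1_{\{p>2\}}\big(DB(x_0,c)[(d,w/2)]\big)^\top w+O(\rho^p).
\]
In the first term, replace $w$ by its Taylor polynomial of degree $q$ in $d$, with error $O(\rho^p)$. In the second, replace $w$ by its Taylor polynomial of degree one, with error $O(\rho^3)$. The result is a polynomial of degree at most two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-pilot}]
Strong convexity gives $\frac\mu{2n}\sum_i\|v_i^*(0)\|^2\le\Delta$. Hence
\[
\|v_i^*(u)\|\le D:=\sqrt{2n\Delta/\mu}+(L/\mu)(\eta T+3)=O(\sqrt n+1/\eps).
\]
Run stochastic gradient descent on $f_i(u,\cdot)$ from $0$ with step size $\alpha\le1/L$. After $t$ steps, its mean squared error is at most $(1-\alpha\mu)^tD^2+\alpha\sigma_v^2/\mu$. With $\alpha=c\rho^2$ and $t=O(\Lambda\rho^{-2})$, this is at most $\rho^2/36$. Projecting onto the ball of radius $D$ does not increase the error. For a gradient, a mean of $O(\rho^{-2})$ samples has the same guarantee. In either case, the estimate is within $\rho/3$ of its target with probability at least $3/4$.

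We boost this probability by the median device of \cite{nemirovski}. Compute $O(\Lambda)$ independent estimates, and return one that is within $2\rho/3$ of more than half of them, or the first if there is none. By Hoeffding's inequality, more than half are within $\rho/3$ of the target except with probability $(\eps/n)^7$. On this event, a qualifying estimate exists, and every qualifying estimate is within $\rho$ of the target.

If no estimate in $\textsc{Pilot}(u,r)$ fails, Lemma~\ref{lem-poly} gives
\[
\|\hat G_1-J_i(u)\|\le Cr^{p-1}+Cr^{p\min\{1,p-1\}}=O(r^{p-1}).
\]
Since $\ell\le r$, the returned pair has error $O(r^p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-valid}]
For $m\le4$, each partial derivative of order $m$ of $s_j$ or $t_j$ is $O(\ell^{-m})$. These gates depend on $k$ coordinates, so their $m$th derivatives have norm $O((\sqrt k/\ell)^m)$. For $m\ge2$, the same bound holds for $\sum_{j'\ge j}s_{j'}$, whose derivative is block diagonal. For $m=1$, nonnegativity gives
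\[
\|\nabla s_j\|^2\le2s_j\sup\|\nabla^2s_j\|\le Cks_j/\ell^2 .
\]
The bound therefore holds wherever the sum is at most $1$, and elsewhere $a_j$ vanishes. By the chain rule,
\begin{equation}\label{gate}
\|D^ma_j\|\le C(\sqrt k/\ell)^m,\qquad0\le m\le4 .
\end{equation}

Write $f_i=\frac12v^2+V+H_i$. At most one index $j$ contributes to $H_i$ at any point. By \eqref{scales}, \eqref{parity}, and \eqref{gate}, the first two bracketed terms have $m$th derivatives of norm $O(k^3\delta\ell^{1-m})$. The cosine term has $m$th derivatives of norm $O(k\gamma\delta^{1-m})$. Interpolation between consecutive integers gives the same bounds for H\"older seminorms of real order $m\le4$. For $0\le m\le p+1$, their sum is at most
\[
Ck^3\delta\ell^{-p}+Ck\gamma\delta^{-p}=O(1/k).
\]
The Hessian of $V$ is block diagonal, with $k\times k$ blocks whose entries are $O(\gamma k\ell/\delta^2)$. Since $p+1/p\ge2$,
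\[
\|\nabla^2V\|\le C\gamma k^2\ell/\delta^2=C\delta^{p+1/p-2}/k=O(1/k).
\]
Thus, for large $k$, each $f_i$ is $2$-smooth and $\frac12$-strongly convex in $v$. The map $h_i=v+\partial_vH_i$ satisfies Assumption~\ref{a3}, and $\|g_i-\nabla V\|=O(1/k)$.

Next, $V(0)=0$, $V\ge-24k\gamma\ell M\ge-\Delta/2$, and $|H_i|=O(1/k)$. The initial gap is therefore at most $\Delta$.

Finally, the functions multiplying $X_j$ and $X_j'$ in \eqref{hard} have gradients of norm $O(\sqrt k)$, and only one $j$ contributes. The oracle is unbiased with variance $O(k\cdot k^{-2})=O(1/k)$, which is below $\min\{\sigma_u^2,\sigma_v^2\}$ for large $k$.
\end{proof}

\end{document}
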